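# Polynomial-Time Learning of Separable Bounded-Score Taggers from a Few Candidate Labels per Token, at Any Conditional Ambiguity Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequence labeling when each training token carries a small set of candidate tags, one of which is correct. The sets may depend on the input in an unknown way, and no token need ever have a single candidate. We assume that a linear chain model separates the true labelings with margin 1, and that each token has at most a constant number of candidates. We also assume that each wrong tag is a candidate with probability at most a constant $\eta<1$, given the input and the other sets. Under these assumptions we learn a Viterbi predictor with arbitrarily small whole-sequence error. The running time is a polynomial times $R^{O(\log B)}$, where $R$ bounds the norm of the separating weights and $B\le R$ bounds their local scores. It is polynomial for bounded local scores and quasi-polynomial in general, and its exponents do not depend on $\eta$. For separable models of bounded treewidth, the same conditions on the candidates give a quasi-polynomial algorithm.

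**Keywords:** Structured Output Learning, Candidate Labels, Ambiguity Degree, Computational Learning Theory

## 1 Introduction

Part-of-speech tagging, chunking and entity recognition all ask for a sequence of tags that constrain one another. Complete annotations for these tasks are costly, while a short list of plausible tags for each token is often easy to obtain. Li, Zhang and Chen [13] formalized this supervision as *candidate labels for local parts* (CLLP). They showed that a variant of the Viterbi algorithm finds the best labeling both inside and outside the candidate sets, and used it to search for a local optimum of a non-convex objective.

That result makes each inference step efficient. It leaves open whether an accurate predictor can be *learned* efficiently. The usual condition for learning from candidates is that no wrong label always accompanies the true one, or more precisely that the *ambiguity degree* is below one [8]. The known guarantee under this condition uses empirical risk minimization [14], which is a non-convex problem.

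Three difficulties meet in the sequence case. The distribution of the distractors is unknown and varies with the input, so their effect cannot be subtracted in expectation. Every token may have at least two candidates, so there may be no clean data to start from. Finally, a tag may depend on inputs arbitrarily far away, as when it records a running sum modulo 3, so it cannot be predicted from a local window.

Our algorithm first learns a short list of labelings for each window of constant length. We ask only that some member of the list be consistent with the candidate sets, which can be checked on the training data. Such a list need not contain the truth. However, one of its members must agree with the truth outside a few tokens that can be identified in advance. This yields isolated true tags, from which we learn to fill in longer and longer gaps.

The contributions of this paper are the following.

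1. We give a learning algorithm for separable chain models with a constant number of candidates per token, at every constant conditional ambiguity degree below one. It takes polynomial time when the local scores are bounded relative to the margin, and quasi-polynomial time otherwise (Theorem 2).

2. We extend the method to separable models of bounded treewidth, again with a constant number of candidates. The time is quasi-polynomial, even when the conditional ambiguity degree is inverse-polynomially close to one (Theorem 3).

3. We observe that efficient inference alone does not give such results. Under the learning with errors assumption, some non-local candidate sets allow both inference problems to be solved efficiently but make learning intractable (Theorem 1).

## 2 Related Work

In partial label learning, each instance of a multiclass problem has a set of candidate classes. Cour, Sapp and Taskar [8] introduced the ambiguity degree and a convex loss that is consistent under further conditions. Liu and Dietterich [14] proved that empirical risk minimization succeeds whenever the ambiguity degree is below one. Their result bounds the number of examples, whereas we also bound the running time.

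For structured outputs, the usual approach is to optimize a non-convex likelihood or large-margin objective [10, 13, 15, 16, 22]. These methods have no guarantee of reaching an accurate predictor. Guarantees are available when the process that generates the weak labels is known [9, 19]. Cabannes, Rudi and Bach [6] prove consistency for an unknown process, with rates that require the distribution of the candidate set to vary regularly with the input. We make no such regularity assumption. To our knowledge, no polynomial or quasi-polynomial guarantee has been published for our setting.

The closest techniques come from learning intersections of halfspaces. Klivans and Servedio [12] obtain a quasi-polynomial algorithm for a constant number of halfspaces with a margin. They use the rational approximations of Newman [17] and of Beigel, Reingold and Spielman [2]. Beygelzimer et al. [3] apply the same idea to multiclass bandit feedback. Lemma 1 adapts that idea and combines it with a classical Helly-type property of hitting sets (see [5]).

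We also use the perceptron [7, 18] and the standard conversion of mistake bounds to error bounds [1]. Learning a concept through a hierarchy of simpler ones goes back at least to Rivest and Sloan [21]. The new part of our argument is the passage from lists that merely meet the candidate sets to the exact labeling of a whole structure.

## 3 Learning with Candidate Labels

All proofs are in the appendix.

### 3.1 General Candidate Labeling Sets

An input $\mathbf x$ has $L$ tokens, each taking one of $r$ tags. A chain model predicts

$$f(\mathbf x;\mathbf w)=\arg\max_{\mathbf y}\langle\mathbf w,\Psi(\mathbf x,\mathbf y)\rangle,\qquad \Psi(\mathbf x,\mathbf y)=\sum_{j=1}^L\psi_j(\mathbf x,y_{j-1},y_j).\tag{1}$$

Here $y_0$ is a fixed start symbol and ties are broken lexicographically. The *local features* $\psi_j\in\mathbb R^d$ are known and have norm at most 1. Inputs come from an arbitrary distribution, and $\mathbf y^*=\mathbf y^*(\mathbf x)$ denotes the true labeling.

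**Assumption 1 (separability).** For known $2\le B\le R$, there is a vector $\mathbf w^*$ with $\|\mathbf w^*\|\le R$ such that, almost surely, every local score satisfies $|\langle\mathbf w^*,\psi_j(\mathbf x,a,a')\rangle|\le B$ and

$$\langle\mathbf w^*,\Psi(\mathbf x,\mathbf y^*)-\Psi(\mathbf x,\mathbf y)\rangle\ge1\quad\text{for all }\mathbf y\ne\mathbf y^*.\tag{2}$$

Condition (2) says that the supervised structured SVM with the 0/1 loss needs no slack. One can always take $B=R$.

The learner sees independent examples $(\mathbf x,Y)$, where $Y$ is a random set of labelings that contains $\mathbf y^*$. We say that it *learns* if, with probability at least $1-\zeta$, it returns a predictor that differs from $\mathbf y^*$ on at most an $\varepsilon$ fraction of inputs.

For general sets $Y$, learning can be hard even when inference is easy. In the learning with errors (LWE) problem [20], one must recover $\mathbf z\in\mathbb Z_q^n$ from samples $(\mathbf a,\langle\mathbf a,\mathbf z\rangle+e)$, with $\mathbf a$ uniform and $e$ independent. We use the standard assumption that this cannot be done in polynomial time, for some power of two $q=\mathrm{poly}(n)$ and some error distribution with $|e|<q/4$.

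**Theorem 1.** *Under the LWE assumption, no polynomial-time algorithm learns from general candidate labeling sets. This holds even if $r=2$, Assumption 1 holds with $B=2$ and $R=O(\sqrt L)$, every wrong labeling belongs to $Y$ with probability $1/2$, and every chain score can be maximized inside and outside $Y$ in polynomial time.*

### 3.2 Candidate Labels for Local Parts

In CLLP the candidate set is a product $Y=Y_1\times\dots\times Y_L$ of sets of tags.

**Assumption 2 (local candidates).** For every token $j$ we have $y_j^*\in Y_j$ and $|Y_j|\le s$. There is a known $\eta<1$ such that, almost surely,

$$\Pr\big[a\in Y_j\ \big|\ \mathbf x,\ (Y_i)_{i\ne j}\big]\le\eta\quad\text{for every }a\ne y_j^*.\tag{3}$$

We call $\eta$ the *conditional ambiguity degree* and write $\delta=1-\eta$. If the sets are independent given $\mathbf x$, then (3) is the ambiguity condition of [8] at each token. Their distribution is otherwise arbitrary and unknown.

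**Theorem 2.** *Under Assumptions 1 and 2, there is an algorithm that learns a predictor of the form (1) using at most*

$$C\cdot\frac d\varepsilon\cdot\Big(\frac{rL}{\zeta}\Big)^{c}\cdot R^{\,c\log B}$$

*arithmetic operations and feature evaluations. The constant $c$ depends only on $s$, and $C$ depends only on $s$ and $\eta$. The number of examples obeys the same bound with $d$ and $r$ replaced by 1.*

The exponent depends on the size of one local score. The norm of the whole weight vector appears only in the base. This distinction matters for taggers with large vocabularies.

**Corollary 1.** *Suppose that each local feature vector is a 0/1 vector with $O(1)$ nonzero entries. Suppose also that $\mathbf y^*$ is the unique best labeling under integer weights of absolute value $O(1)$. Under Assumption 2 with constant $s$ and $\eta$, learning takes time polynomial in $L,d,r,1/\varepsilon$ and $1/\zeta$.*

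Indeed, rescaling the features gives $B=O(1)$ and $R=O(\sqrt d)$. Theorem 2 also covers chains of constant order and local parts of constant length, since adjacent tokens can be merged into one.

For other structures, let $\Psi(\mathbf x,\mathbf y)$ be a sum of at most $L$ local feature vectors of norm at most 1, each depending on the tags of a set of tokens. Join two tokens when they lie in a common set. This graph may depend on $\mathbf x$.

**Theorem 3.** *Fix $s$ and $\tau$. Suppose that the graph always has treewidth at most $\tau$, that (2) holds with $\|\mathbf w^*\|\le R$, and that Assumption 2 holds. Then a linear predictor can be learned in time $\exp(O(\log^3N))$, where $N=\max\{2,L,d,r,R,1/\delta,1/\varepsilon,1/\zeta\}$.*

### 3.3 Scope of the Guarantees

Our proof gives $c=2^{\mathrm{poly}(s)}$, so Theorem 2 establishes tractability but is not a practical training method. We do not obtain polynomial time for unbounded $B$. The same logarithmic exponent appears in the algorithm of [12] for intersections of a constant number of halfspaces, a class whose polynomial-time learnability is a long-standing open problem [11].

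We do not treat non-separable data. We also exclude $\eta=1$, as arises with a fixed tag dictionary, because the true labeling need not be identifiable in that case.

## 4 Optimization

### 4.1 Selecting a Short List

Consider all labelings of a segment, grouped by their two end tags. By (2), the true labeling is the best in its group by a margin of 1, because any rival can be spliced into $\mathbf y^*$. We do not know which group is the true one. The following problem captures this situation.

A *selection instance* is a finite set $\mathcal U$ of items, divided into at most $h$ groups. Each item $u$ has a vector $\Psi(u)$ that is a sum of at most $\ell$ local feature vectors. A set $T\subseteq\mathcal U$ is *valid* if it contains an item whose score under $\mathbf w^*$ exceeds that of every other item in its group by at least 1.

**Lemma 1.** *Fix $t$ and $h$. There is a deterministic online procedure, the* selector, *that maps each instance to a list $\Lambda\subseteq\mathcal U$ with $|\Lambda|\le h$. It updates its state only when shown a set $T\subseteq\mathcal U$ with $|T|\le t$ and $T\cap\Lambda=\emptyset$. If all sets shown are valid, it makes at most $M=(\ell R)^{O(\log(\ell B))}$ updates. While at most $M$ updates have been made, each step takes $d\,(M(|\mathcal U|+1))^{O(1)}$ operations. The hidden constants depend only on $t$ and $h$.*

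The length of the list does not depend on $t$. This lets us choose windows that are much longer than the list.

### 4.2 From Lists to True Tags

A list can always meet the candidate set without containing the truth. For example, if the true tag is $a$ and the candidates are always $\{a,a'\}$ or $\{a,a''\}$, then the list $\{a',a''\}$ never misses. The next lemma confines this behavior to a few known tokens. A labeling $\lambda$ is *rejected* at token $j$ if $\lambda_j\notin Y_j$.

**Lemma 2.** *Let $I$ be a set of tokens. Let $\Lambda$ be a list of at most $h$ labelings that assign tags to $I$, determined by $\mathbf x$ and the candidate sets outside $I$. From $\Lambda$ one can compute a set $J\subseteq I$ with $|J|<2h^2$ and the following property. Conditioned on $\mathbf x$ and the sets outside $I$, with probability at least $\delta^h$, every member of $\Lambda$ that differs from $\mathbf y^*$ on $I\setminus J$ is rejected at some token of $I\setminus J$.*

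Call $\Lambda$ *sound* if some member agrees with $\mathbf y^*$ on $I\setminus J$. By Lemma 2, an unsound list misses the candidate set with probability at least $\delta^h$. Hence a list that rarely misses is almost always sound.

### 4.3 Training in Stages

We train a sequence of stages and freeze each before starting the next. A stage has a state, a test that each example passes or fails, and an update rule that is applied on failure. It draws fresh examples until it sees a sufficiently long run of passes.

Later stages use tags inferred by earlier ones, so we must control the effect of mistakes. Let $E_i$ be a set of examples determined by the frozen stages $1,\dots,i$, with $E_0=\emptyset$. It will contain the examples on which those stages go wrong. Let $f_i$ be the probability that a fresh example fails the test of the frozen stage $i$.

**Lemma 3.** *Suppose there are $S$ stages and known numbers $M,\kappa\ge1$ such that, whatever the frozen states are,*

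*(a) stage $i$ makes at most $M$ updates on any sequence of examples outside $E_{i-1}$;*

*(b) $\Pr[E_i]\le\kappa\,(f_i+\Pr[E_{i-1}])$.*

*Put $G=\kappa\,(4S(M+1)/\zeta)^2$. Then the stages can be trained on at most $G^S/\varepsilon$ examples so that, with probability at least $1-\zeta$, we have $\Pr[E_S]\le\varepsilon$.*

### 4.4 The Algorithm for Sequences

Set

$$h=s^2,\qquad b=2h^2+2,\qquad p=\delta^h,\qquad \rho=\lceil1/p\rceil,\qquad g=\lceil\log_2 (2L)\rceil,$$

$$\ell_3=2\rho b,\qquad \ell_4=(g+1)\rho b,\qquad \ell_5=L+2.$$

Extend the sequence in both directions by dummy tokens that have only one possible tag, and put $\psi_j=0$ for $j\notin[1,L]$. Cut it into *blocks* of $b$ tokens, with a block starting at token 1. Group the blocks into *stretches* of $\rho$ blocks. A block is *real* if it contains a token of $[1,L]$. Its *interior* consists of all its tokens except the first and last.

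A *segment* is an interval $[i,j]$ of tokens. A labeling of it has the vector $\sum_{k=i+1}^j\psi_k(\mathbf x,y_{k-1},y_k)$. To *fill* a segment with $\mathbf w$ is to find its best labeling under $\mathbf w$ with the two end tags given. Tokens outside $[0,L+1]$ play no role in any of these computations.

---

**Algorithm 1.** Train the following stages as in Lemma 3. If an example fails in several places, update on the first.

**Stage 1 (anchors).** For each real block, give a selector all labelings of the block whose two end tags are candidates, grouped by these tags. Use list size $h$ and $t=s^b$. Let $T$ be the set of labelings that use only candidate tags. The example fails if some returned list misses its $T$.

Let $I$ be the interior of the block, and take $J$ from Lemma 2. Consider the members of the list that are not rejected on $I\setminus J$. If there is at least one, and they all agree on $I\setminus J$, the block is *anchored*. Its *anchor* is the first token of $I\setminus J$, with their common tag. Blocks that are not real are anchored at their first token.

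**Stage 2 (single blocks).** For each real block whose two neighbors are anchored, take the segment between those two anchors, inclusive. Give a second selector all labelings of this segment that have the anchors' tags at the ends. Use one group, list size 1 and $t=s^{3b}$. Define $T$ and failure as in Stage 1.

If a labeling is returned, the tokens of the middle block are *resolved* with its tags. Blocks that are not real are always resolved.

**Stages $i=3,4,5$ (longer gaps).** Maintain a vector $\mathbf w_i$, initially zero. Stage 3 uses the tokens resolved by Stage 2. Stages 4 and 5 resolve each segment between consecutive anchors that has at most $\ell_{i-1}$ tokens, by filling it with $\mathbf w_{i-1}$.

For every segment of at most $\ell_i$ tokens that are all resolved, fill it with $\mathbf w_i$ from its resolved end tags. The example fails if some result differs from the resolved labeling. In that case, add the vector of the resolved labeling to $\mathbf w_i$ and subtract the vector of the result.

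**Output** $\mathbf w_5$.

---

**Lemma 4.** *Under Assumptions 1 and 2, Algorithm 1 satisfies the conditions of Lemma 3 with $M=L^2R^{O(\log B)}$ and $\kappa=65L\,p^{-(2\rho+3)}$. The hidden constant depends only on $s$. Outside $E_5$ we have $f(\mathbf x;\mathbf w_5)=\mathbf y^*$.*

Every selection instance has at most $r^{3b}$ items, so one example can be processed in $O(d\,(rLM)^{O(1)})$ operations. Combining Lemmas 3 and 4 with $S=5$ gives Theorem 2. The ambiguity degree enters the bound only through the constant factor in $\kappa$.

### 4.5 Structures of Bounded Treewidth

In a tree, a small window may have as many boundary tokens as interior ones. We therefore build lists for larger and larger pieces, each with a boundary of constant size.

For fixed $\tau$, one can compute in polynomial time a rooted binary tree decomposition of depth $O(\log L)$ whose bags have at most $\beta=3\tau+3$ tokens [4]. For a node $v$, let $V_v$ be the union of the bags in its subtree. Let $\partial_v$ be the intersection of its bag with its parent's bag, taken to be empty at the root. Put $I_v=V_v\setminus\partial_v$ and $h=s^\beta$.

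For each possible tuple $H$ of candidate sets on $\partial_v$, we define a list $\Lambda_v(\mathbf x,H)$ of labelings of $V_v$, working upward. Say that a labeling *matches* this list if it agrees with some member on $I_v\setminus J$, where $J$ comes from Lemma 2.

The list $\Lambda_v(\mathbf x,H)$ is the output of a selector. Its items are the labelings of $V_v$ that lie in $H$ on $\partial_v$ and, for every child $v'$, match $\Lambda_{v'}(\mathbf x,H')$ for some $H'$. They are grouped by their tags on $\partial_v$.

On a training example, write $\Lambda_v$ for the list obtained from the observed sets on $\partial_v$. Let $T_v$ consist of the labelings of $V_v$ that use only candidate tags and match $\Lambda_{v'}$ for every child $v'$. The test at $v$ fails if $\Lambda_v\cap T_v=\emptyset$.

The non-root nodes of each height form one stage and share one selector. The root forms the next stage and uses list size 1. A last stage trains a structured perceptron on the labeling returned at the root, and passes if none is returned. The appendix shows that this procedure proves Theorem 3.

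## 5 Conclusion

We have shown that separable chain models with bounded local scores can be learned in polynomial time from a constant number of candidate labels per token. This holds at every constant conditional ambiguity degree below one, with no model of how the candidates are chosen. The method produces its own exact supervision: short lists give isolated true tags, and these are extended to whole sequences. Unbounded local scores and bounded treewidth can be handled in quasi-polynomial time. We leave open whether either case admits a polynomial-time algorithm.

## Appendix: Proofs

We use the perceptron bound [18] in the following form. Suppose that $\Theta$ starts at zero and that each vector $\mathbf v$ added to it satisfies $\langle\Theta,\mathbf v\rangle\le0$, $\langle\Theta^*,\mathbf v\rangle\ge\gamma$ and $\|\mathbf v\|\le V$. Then there are at most $(V\|\Theta^*\|/\gamma)^2$ additions.

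### A.1 Proof of Theorem 1

Let $L=n\log_2q$, and read $\mathbf y\in\{0,1\}^L$ as the binary encoding of a vector $\mathbf z(\mathbf y)\in\mathbb Z_q^n$. There is a single input, and $\mathbf y^*$ encodes the LWE secret $\mathbf z$. Take $\psi_j=y_j\mathbf e_j$ and $w_j^*=2y_j^*-1$. Then Assumption 1 holds with $B=2$ and $R=\max\{2,\sqrt L\}$.

Turn an LWE sample $(\mathbf a,\xi)$ into the set

$$Y=\{\mathbf y:\ \xi-\langle\mathbf a,\mathbf z(\mathbf y)\rangle\in[-q/4,q/4)\pmod q\}.$$

It contains $\mathbf y^*$. For $\mathbf y\ne\mathbf y^*$, the value $\langle\mathbf a,\mathbf z-\mathbf z(\mathbf y)\rangle$ is independent of the error and uniform on a nonzero subgroup of $\mathbb Z_q$. Every such subgroup contains $q/2$. Exactly one of two residues that differ by $q/2$ lies in $[-q/4,q/4)$, so $\Pr[\mathbf y\in Y]=1/2$.

Membership in $Y$ depends only on a running sum modulo $q$. Adding this sum to the Viterbi state solves both inference problems in polynomial time. A learner with $\varepsilon=1/2$ must predict $\mathbf y^*$ on the only input, and so it recovers the secret. ∎

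### A.2 Proof of Lemma 1

Put $n=t(t+1)^h$, $P=\binom n2$, $K=\lfloor\log_2(2\ell B)\rfloor$ and $m=2P(K+1)$.

*Orientations.* Let $Q\subseteq\mathcal U$ have at most $n$ items. An *orientation* $\sigma$ of $Q$ directs each pair of items of $Q$ that lie in the same group. An item of $Q$ is a *winner* of $\sigma$ if all its pairs are directed away from it. Each group has at most one winner.

List the pairs in an order that depends only on $Q$. To a pair directed from $u$ to $u'$, assign the vector $\Psi(u)-\Psi(u')$. Pad with zero vectors to obtain $\mathbf v_1,\dots,\mathbf v_P$, and define

$$\Phi(\sigma)=\bigotimes_{e=1}^P(1,\mathbf v_e)^{\otimes m}.$$

The selector keeps a vector $\Theta$ in this tensor space, initially zero. Let $\sigma_Q$ maximize $\langle\Theta,\Phi(\sigma)\rangle$ over the orientations of $Q$, with ties broken by a fixed rule.

*The list.* Call a set $T$ of at most $t$ items *dominant* if, for every $Q\supseteq T$ with $|Q|\le n$, it contains a winner of $\sigma_Q$. The selector returns a set of at most $h$ items that meets every dominant set.

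To find one, start from $\Lambda=\emptyset$. If $\Lambda$ misses a dominant set, record one such set. If also $|\Lambda|<h$, branch over its elements and add each in turn to $\Lambda$. The search tree has at most $1+t+\dots+t^h\le(t+1)^h$ nodes.

Suppose that every branch fails. Then no set of at most $h$ items meets all the recorded sets, since following its elements down the tree would exhibit $h+1$ distinct elements of it. However, the union $Q$ of the recorded sets has at most $n$ items. By dominance, the at most $h$ winners of $\sigma_Q$ meet every recorded set. This contradiction shows that the search succeeds.

*The update.* If $T\cap\Lambda=\emptyset$, then $T$ is not dominant. Choose $Q\supseteq T$ with $|Q|\le n$ such that $\sigma_Q$ has no winner in $T$. Add to $\Theta$ the vector

$$\mathbf v=\operatorname{avg}_\sigma\Phi(\sigma)-\Phi(\sigma_Q),$$

where the average is over all orientations of $Q$. By the choice of $\sigma_Q$ we have $\langle\Theta,\mathbf v\rangle\le0$. Also $\|\mathbf v\|\le2(3\ell)^{mP}$.

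*Progress.* Define

$$A(z)=\prod_{k=0}^K(2^k+z)^{2P}.$$

This polynomial is nonnegative, and $A(z)\ge1$ for $z\ge0$. For $z\in[1,2\ell B]$, every ratio $|2^k-z|/(2^k+z)$ is at most 1. The ratio with $2^k\le z<2^{k+1}$ is at most $1/3$. Hence

$$A(-z)\le9^{-P}A(z)\qquad(1\le z\le2\ell B).\tag{4}$$

Let $\Theta^*=\big(\bigotimes_{k=0}^K(2^k,\mathbf w^*)^{\otimes2P}\big)^{\otimes P}$. Then $\|\Theta^*\|\le(3\ell R)^{mP}$, and

$$\omega(\sigma):=\langle\Theta^*,\Phi(\sigma)\rangle=\prod_{e=1}^PA(\langle\mathbf w^*,\mathbf v_e\rangle)\ge0.$$

Put $Z=\sum_\sigma\omega(\sigma)$. Some orientation has $\langle\mathbf w^*,\mathbf v_e\rangle\ge0$ for all $e$, so $Z\ge1$.

Now let $T$ be valid, and let $u^*\in T$ beat the rest of its group by at least 1. Since $u^*$ is not a winner of $\sigma_Q$, some pair is directed toward it. That pair contributes a factor $A(-z)$ with $1\le z\le2\ell B$. Comparing with the orientation that reverses this pair, (4) gives $\omega(\sigma_Q)\le9^{-P}Z$. There are at most $2^P$ orientations, so

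$$\langle\Theta^*,\mathbf v\rangle\ge(2^{-P}-9^{-P})Z\ge2^{-P-1}.$$

The perceptron bound allows at most $4^{P+2}(9\ell^2R)^{2mP}=(\ell R)^{O(\log(\ell B))}$ updates.

*Time.* Store $\Theta$ as the list of its updates, and use

$$\langle\Phi(\sigma),\Phi(\sigma')\rangle=\prod_{e=1}^P(1+\langle\mathbf v_e,\mathbf v'_e\rangle)^m.$$

There are at most $(|\mathcal U|+1)^n$ sets $Q$, each with at most $2^P$ orientations. This gives the stated time. ∎

### A.3 Proof of Lemma 2

Start with $J=\emptyset$. While two members of $\Lambda$ differ in at least one and at most $2h$ tokens of $I\setminus J$, add those tokens to $J$. Each step lowers the number of distinct restrictions of $\Lambda$ to $I\setminus J$. Thus $|J|\le2h(h-1)$. At the end, any two members either agree on $I\setminus J$ or differ there in more than $2h$ tokens.

Condition on $\mathbf x$ and the sets outside $I$. Consider the members that are wrong somewhere on $I\setminus J$. Those with at most $h$ wrong tags there are within distance $2h$ of each other, so they coincide on $I\setminus J$. If there are any, choose one token at which they share a wrong tag.

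Each remaining wrong member has more than $h$ wrong tags on $I\setminus J$. For each, choose a token that is wrong for it and has not yet been chosen.

We obtain at most $h$ distinct tokens, each with one designated wrong tag. By (3) and the chain rule, all designated tags are absent from their candidate sets with probability at least $\delta^h$. Every wrong member is then rejected. ∎

### A.4 Proof of Lemma 3

Let $\zeta'=\zeta/(2S)$ and $\mu=\ln((M+1)/\zeta')\ge1$. Starting from $\nu_S=\varepsilon$, define for $i=S,\dots,1$

$$\varepsilon_i=\frac{\nu_i}{2\kappa},\qquad n_i=(M+1)\lceil\mu/\varepsilon_i\rceil,\qquad \nu_{i-1}=\frac{\zeta'}{n_i}.$$

Then $\nu_{i-1}\le\varepsilon_i$. Freeze stage $i$ after $\lceil\mu/\varepsilon_i\rceil$ consecutive passes, and abort if it fails $M+1$ times. It draws at most $n_i$ examples.

Suppose that $\Pr[E_{i-1}]\le\nu_{i-1}$. With probability at least $1-\zeta'$, none of these examples lies in $E_{i-1}$, and then (a) rules out an abort.

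At most $M+1$ states are tried. A state with failure probability above $\varepsilon_i$ survives a full run with probability at most $e^{-\mu}=\zeta'/(M+1)$. So, with probability at least $1-2\zeta'$, the stage freezes with $f_i\le\varepsilon_i$. Condition (b) then gives $\Pr[E_i]\le\nu_i$. Induction and a union bound over the stages prove the accuracy claim.

Finally, $n_i\le2(M+1)\mu/\varepsilon_i$ and $\mu\le(M+1)/\zeta'$ imply $\nu_{i-1}\ge\nu_i/G$. Therefore $\sum_in_i\le S\zeta'G^S/\varepsilon\le G^S/\varepsilon$. ∎

### A.5 Proof of Lemma 4

By (2), the true labeling of a segment beats every other labeling with the same end tags by at least 1. We use this fact in every stage.

*Stage 1.* Every set $T$ is valid, so Lemma 1 bounds the number of updates by $R^{O(\log B)}$.

The list of a block depends only on $\mathbf x$ and the candidate sets at its two ends. Thus Lemma 2 applies to its interior $I$. Since $|I|=2h^2$, the set $I\setminus J$ is nonempty. Call a real block *clear* if the event in Lemma 2 occurs, and call all other blocks clear.

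If a block is clear and its list is unsound, every member is rejected and the example fails. Hence each list is unsound with probability at most $f_1/p$. Let $E_1$ be the event that some list is unsound. Then

$$\Pr[E_1]\le Lf_1/p.$$

A sound list has a member that agrees with $\mathbf y^*$ on $I\setminus J$, and this member is never rejected there. Consequently, outside $E_1$, every anchor is correct and every clear block is anchored.

Whether a block is clear depends only on $\mathbf x$ and its own candidate sets. Given $\mathbf x$ and the sets of all other blocks, it is clear with probability at least $p$. Call a stretch *good* if it contains a clear block. Given $\mathbf x$ and the sets outside it, a stretch is good with probability at least $1-(1-p)^\rho\ge1/2$. By the chain rule, for any $k$ specified blocks or stretches,

$$\Pr[\text{all clear}\mid\mathbf x]\ge p^k,\qquad \Pr[\text{all good}\mid\mathbf x]\ge2^{-k},\qquad \Pr[\text{none good}\mid\mathbf x]\le2^{-k}.\tag{5}$$

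*Stage 2.* Outside $E_1$ the anchors are correct, so every $T$ is valid. Lemma 1 again bounds the number of updates by $R^{O(\log B)}$.

The instance for a block is determined by $\mathbf x$ and the candidate sets of its two neighbors. Condition on these. If the selector returns nothing, the example fails. If it returns a labeling with a wrong tag in the middle block, then by (3) the example fails with probability at least $\delta$.

Let $E_2$ be the union of $E_1$ and the event that one of these two outcomes occurs for some block. Then

$$\Pr[E_2]\le\Pr[E_1]+Lf_2/\delta.$$

Outside $E_2$, every block with two anchored neighbors is resolved, and all resolved tags are correct.

*Stages 3, 4 and 5.* Let $D_i$ be the set of inputs for which $\mathbf w_i$ fills some segment of at most $\ell_i$ tokens incorrectly from its true end tags. Put $E_i=E_{i-1}\cup\{\mathbf x\in D_i\}$.

Outside $E_{i-1}$, all tags supplied to stage $i$ are correct. Each update vector then has norm at most $2L$, inner product at least 1 with $\mathbf w^*$, and inner product at most 0 with $\mathbf w_i$. So there are at most $4L^2R^2$ updates.

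Fix $\mathbf x\in D_i$ and a segment that witnesses this. For each stage we give an event of conditional probability at least $\pi_i$ on which, outside $E_{i-1}$, the whole segment is resolved. The probabilities come from (5).

- For $i=3$, the segment meets at most $2\rho+1$ blocks. Require these and the two neighboring blocks to be clear. This gives $\pi_3=p^{2\rho+3}$.

- For $i=4$, the segment meets at most $g+2$ stretches. Require these and the two neighboring stretches to be good. There are then anchors on both sides of the segment. Consecutive anchors in this range lie in the same or adjacent stretches, so they span at most $\ell_3$ tokens. This gives $\pi_4=2^{-(g+4)}\ge1/(64L)$.

- For $i=5$, require every run of $g$ consecutive stretches to contain a good one. Only runs made entirely of real blocks can violate this, and there are at most $L$ of them. The requirement therefore fails with probability at most $L2^{-g}\le1/2$. When it holds, consecutive anchors span at most $\ell_4$ tokens. This gives $\pi_5=1/2$.

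On the chosen event, the example either lies in $E_{i-1}$ or fails the test. Thus $\pi_i\Pr[\mathbf x\in D_i]\le f_i+\Pr[E_{i-1}]$, and

$$\Pr[E_i]\le(1+1/\pi_i)\,(f_i+\Pr[E_{i-1}]).$$

All five stages satisfy (a) and (b) with the stated $M$ and $\kappa$. For $\mathbf x\notin D_5$, filling $[0,L+1]$ with $\mathbf w_5$ returns $\mathbf y^*$, which means that $f(\mathbf x;\mathbf w_5)=\mathbf y^*$. ∎

### A.6 Proof of Theorem 3

We verify Lemma 3 for the stages of Section 4.5. We may assume $R\ge2$ and take $B=R$.

*Sizes.* The set $V_v$ is the disjoint union of the bag of $v$ and the sets $I_{v'}$ of its children. A labeling that matches a child's list is determined on $I_{v'}$ by one member of that list and fewer than $2h^2$ further tags. Hence

$$|T_v|\le t:=s^\beta\big(hs^{2h^2}\big)^2,$$

which is a constant independent of the height of $v$. There are at most $(r+1)^{s\beta}$ tuples $H$ at each node. Every selection instance therefore has $(r+1)^{O(1)}$ items and at most $h$ groups. The decomposition has polynomially many nodes. All lists for one input can thus be computed from the leaves upward with $N^{O(1)}$ calls to selectors.

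*Condition (a).* Give each labeling of $V_v$ the sum of the local feature vectors that involve a token of $I_v$. By the definition of a tree decomposition, these vectors depend only on tags in $V_v$.

Let $E_i$ be the event that some list $\Lambda_v$ handled in stages $1,\dots,i$ is unsound. If the lists of the children of $v$ are sound, then the restriction of $\mathbf y^*$ to $V_v$ belongs to $T_v$. Any other item in its group agrees with it on $\partial_v$ and can be spliced into $\mathbf y^*$. By (2), $T_v$ is valid. Lemma 1 with $\ell=L$ gives $M=\exp(O(\log^2N))$.

*Condition (b).* The list $\Lambda_v$ depends only on $\mathbf x$ and the candidate sets on $\partial_v$, because its items were defined using all tuples $H'$ at the children. So Lemma 2 applies with $I=I_v$. If the list is unsound, then with probability at least $\delta^h$ all its members are rejected and it misses $T_v$. Conditioning on $\mathbf x$ and summing over the nodes of the stage gives

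$$\Pr[E_i]\le\Pr[E_{i-1}]+N^{O(1)}\delta^{-h}f_i.$$

Thus we may take $\kappa=N^{O(1)}$.

*The last stage.* At the root, $I_v$ contains every token and the list has at most one member. The construction in Lemma 2 then gives $J=\emptyset$, so a sound list equals $\{\mathbf y^*\}$. On such examples the structured perceptron makes at most $4L^2R^2$ updates. It computes its predictions by dynamic programming on the decomposition.

Let $E_S$ be the union of $E_{S-1}$ and the event that its prediction differs from $\mathbf y^*$. Then $\Pr[E_S]\le f_S+\Pr[E_{S-1}]$.

There are $S=O(\log N)$ stages, and $G=\exp(O(\log^2N))$. Lemma 3 uses $\exp(O(\log^3N))$ examples, each processed in time $\exp(O(\log^2N))$. ∎
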